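# On the Exponential Local Complexity of Minimum-Norm ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel and Montúfar measure the density of the linear regions of a ReLU network by its *local complexity*, and bound it by the $L$th power of the parameter norm, where $L$ is the depth. This suggests that norm minimization selects networks with few regions. We study how far that reasoning can go. For data distributions with bounded density we improve the bound to its square root, and we show that the new exponent $L/2+O(1)$ is attained by minimum-norm networks. Our examples are regression datasets of $N$ points, with five inputs and five outputs, on which all minimum-norm interpolants of depth $L$ compute the same function, however large the width. This function has $(\Omega(N/L))^{L-1}$ linear pieces along a line. At depth proportional to $N$, every minimum-norm interpolant can have local complexity $2^{\Omega(N)}$, although its weight matrices are nearly of rank one and another interpolant has local complexity at most $2N$.

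## 1. Introduction

An overparameterized network can fit its training data in many ways, and weight decay is expected to pick a simple one. For ReLU networks, simplicity has a geometric meaning. Let $\phi(t)=\max\{t,0\}$ and $A_l(x)=W_lx-\beta_l$, and consider

$$\mathcal N_\theta=A_L\circ\phi\circ A_{L-1}\circ\cdots\circ\phi\circ A_1,\qquad \|\theta\|^2=\sum_{l=1}^L\big(\|W_l\|_F^2+|\beta_l|^2\big),$$

with $n$ neurons in each hidden layer. This function is piecewise affine, and one can ask whether a small norm implies few pieces.

### 1.1 Motivation

Patel and Montúfar (2025) make this question quantitative. They perturb the biases by Gaussian noise of standard deviation $\sigma$ and define the local complexity $\mathbf{LC}$ as the expected density of region boundaries over a data distribution. Their bound by the gradients of the neurons implies

$$\mathbf{LC}\le\frac{\sqrt n}{\sqrt{2\pi}\,\sigma}\sum_{l=1}^{L-1}\prod_{j\le l}\|W_j\|_F. \tag{1}$$

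In their Section 6 they pass to a bound by the $L$th power of the representation cost. We use (1) as the baseline, because the prefactor printed there tends to zero with the width, whereas unused neurons do not change $\mathbf{LC}$.

***Question 1:*** *Which power of the parameter norm governs the local complexity?*

They then apply their bound to minimum-norm networks, using the low-rank bias proved by Timor et al. (2023), to help explain why the local complexity drops late in training. Minimum-norm networks are special, so one might expect a much stronger bound for them, perhaps a polynomial in the sample size and the number of neurons.

***Question 2:*** *How many linear regions can norm minimization force on $N$ data points?*

### 1.2 Contributions

- In Section 3 we replace each product in (1) by its square root, for any data distribution with bounded density on a cube.
- In Section 4 we construct datasets on which every minimum-norm interpolant has exponentially many regions, even after the biases are perturbed. They show that the square root is optimal and that no polynomial bound in $N$ is possible.
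- In Section 5 we give the mechanism. Eleven data points determine the singular values of every layer, at any depth and width. Five more points per neuron then determine the network.

## 2. Related Works

Deep networks can create exponentially many regions by folding (Montúfar et al., 2014; Telgarsky, 2016), and folding can survive small random perturbations (Özkan and Hirsch, 2026). We use the same device. Those works choose the weights, whereas we may choose only the data. Expected region counts, and their bounds by gradient norms, go back to Hanin and Rolnick (2019). Nakhleh and Nowak (2026) show that along a line, the variation of the slope of a network is controlled by its path norm, with no loss in the depth. Our upper bound combines a version of this fact with a level-crossing estimate.

For shallow univariate networks with free biases, a linear spline with $O(N)$ pieces has minimum norm (Savarese et al., 2019). For deep networks, Jacot et al. (2022) prove that width $N(N+1)$ suffices to attain the minimum norm, and give a dataset that needs $N^2/4$ neurons. This quadratic bound is the closest earlier lower bound that we know. We know of no earlier superpolynomial lower bound on the number of regions that holds for all minimum-norm interpolants at unrestricted width.

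The minimum norm of a linear network is given by a Schatten quasi-norm (Dai et al., 2021). Jacot (2023a,b) extends the lower bound to nonlinear networks through the Jacobian at one point and derives approximate structure for the layers. Our Lemma 7 uses similar logarithmic bookkeeping, but finite data do not prescribe a Jacobian, and we need exact structure. Recovery of a planted two-layer network by norm minimization is studied by Akiyama and Suzuki (2021) and Wang et al. (2022). Layers of the form $U^\top\phi(U\,\cdot)$ with $U^\top U=I$ appear in Hasannasab et al. (2020).

## 3. The Local Complexity at a Given Norm

Let the input dimension be $d$. The *nonlinear locus* $\mathcal B_\theta$ is the set of points with no neighborhood on which $\mathcal N_\theta$ is affine. Let $\tilde\theta$ be obtained by adding independent $N(0,\sigma^2)$ noise to every bias.

**Definition 1 (Local Complexity; Patel and Montúfar, 2025).** For a data density $p$,

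$$\mathbf{LC}(\theta,p)=\mathbb E\int_{\mathcal B_{\tilde\theta}}p\;d\mathrm{vol}_{d-1}.$$

The original definition is $\int pf$, where $f$ is the density of the measure $A\mapsto\mathbb E\,\mathrm{vol}_{d-1}(\mathcal B_{\tilde\theta}\cap A)$. The two agree because this measure is absolutely continuous, by the co-area formula. The definition applies to any number of outputs. We prove the following in Appendix A.2.

**Theorem 2.** *If $p$ is supported on $[-1,1]^d$ and is at most $\kappa$ times the uniform density, then*

$$\mathbf{LC}(\theta,p)\le\frac{\kappa d\,n^{3/4}}{2\sqrt\sigma}\sum_{l=1}^{L-1}\prod_{j\le l}\|W_j\|_F^{1/2}\le\frac{\kappa d\,n^{3/4}}{2\sqrt\sigma}\sum_{l=1}^{L-1}\Big(\frac{\|\theta\|^2}{l}\Big)^{l/4}.$$

Bound (1) charges a neuron only for the distance that its pre-activation travels. To cross its threshold repeatedly, the pre-activation must also turn around, and the norm pays for the turns.

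## 4. Minimum-Norm Networks May Have Exponentially Many Regions

For a set $X\subset\mathbb R^5$ and a function $F:\mathbb R^5\to\mathbb R^5$, consider the following problem at depth $L$ and width $n$:

$$\min_\theta\|\theta\|^2\quad\text{subject to}\quad\mathcal N_\theta(x)=F(x)\ \text{ for all }x\in X. \tag{2}$$

From now on $p$ is uniform on $[-1,1]^5$. The results of this section are proved in Appendices A.7 and A.8.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $L,m\ge2$ be integers and let $s>0$. There are a function $F$ and a set $X_0\subset[-1,1]^5$ of at most $5L(m+5)$ points such that, for every $X\supseteq X_0$ and every $n\ge m+6$, problem (2) has a solution, and every solution satisfies*

$$\mathcal N_\theta=F\text{ on }\mathbb R^5,\qquad Ls^2\le\|\theta\|^2\le2Ls^2,\qquad\|W_l\|_F^2\le(1+L^{-2})\|W_l\|_{\rm op}^2\ \text{ for all }l.$$

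*Moreover, $F$ can be chosen to have either one of the following properties.*

*(a) $F$ has at least $m^{L-1}$ affine pieces along a segment in $[-1,1]^5$.*

*(b) If $L\ge4$ and $s\ge CL^5\max\{m^2,\sigma\sqrt n\}$, then every solution has $\mathbf{LC}(\theta,p)\ge m^{L-3}/32$.*

Since $X$ is any superset of $X_0$, it may include any number of samples from $p$. The ratio $\|W_l\|_F/\|W_l\|_{\rm op}$ is the measure of low rank that Patel and Montúfar take from Timor et al. Here it is almost as small as possible in every layer.

### 4.1 Representation Cost

Let $R(f)$ be the least norm of a depth-$L$ network, of any width, that equals $f$ on $[-1,1]^5$.

**Corollary 4.** *Fix $L\ge4$ and $\sigma>0$. There are networks of arbitrarily large norm, with $n\le\|\theta\|^{1/2}$ and $\|\theta\|=R(\mathcal N_\theta)$, such that*

$$\mathbf{LC}(\theta,p)\ge\frac1{32}\Big(\frac{\|\theta\|}{CL^6}\Big)^{(L-3)/2}.$$

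*The same holds with a single output if the requirement $\|\theta\|=R(\mathcal N_\theta)$ is dropped.*

This answers Question 1. Consider bounds of the form $\mathbf{LC}\le C_{L,\sigma}\,n^a\|\theta\|^{\gamma L+b}$ for $\|\theta\|\ge1$, with $a,b,\gamma$ independent of $L$. Theorem 2 gives one with $\gamma=1/2$. No smaller $\gamma$ is possible, even for networks that attain their representation cost.

### 4.2 Sample Size and Weight Decay

**Corollary 5.** *(a) If $L\ge2$ and $N\ge35L$, there is a dataset of $N$ points on which every minimum-norm interpolant of depth $L$ and width $n\ge N$ has at least*

$$\max\{2,\;N/(5L)-6\}^{L-1}$$

*pieces along a line.*

*(b) Let $N\ge140$ and $L=\lfloor N/35\rfloor$. There is a dataset of $N$ points such that, for all $\sigma\le1$ and $N\le n\le N^2$, every minimum-norm interpolant has norm $O(N^7)$ and*

$$\mathbf{LC}(\theta,p)\ge2^{N/35-9}.$$

*Another interpolant with the same architecture has $\mathbf{LC}\le2N$.*

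For comparison, Jacot et al. (2022) show that the minimum norm on $N$ points is the same for all widths $n\ge N(N+1)$. A layer multiplies the number of pieces on a line by at most $n+1$, so some minimizer has at most $(N^2+N+1)^{L-1}$ pieces on every line. For $N\ge35L^2$, the answer to Question 2 along a line is therefore $N^{\Theta(L)}$.

Exact interpolation is not essential.

**Corollary 6.** *In Theorem 3(b), fix $n$, $\sigma$ and a finite set $X\supseteq X_0$. For all sufficiently small $\lambda>0$, every global minimizer of $\sum_{x\in X}|\mathcal N_\theta(x)-F(x)|^2+\lambda\|\theta\|^2$ has $\mathbf{LC}(\theta,p)\ge m^{L-3}/32$.*

## 5. Forcing a Deep Network with Few Data Points

Let $c_0\le1/160$ be a sufficiently small absolute constant, and put

$$\epsilon=c_0/L,\qquad D=\mathrm{diag}(1,\epsilon,\epsilon^2,\epsilon^3,\epsilon^4),\qquad S=sD=\mathrm{diag}(s_1,\dots,s_5).$$

A *frame* is a matrix $U$ with orthonormal columns. It defines the 1-Lipschitz map

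$$P_U(y)=U^\top\phi(Uy)=y+\sum_{\text{rows }u}u\,\phi(-\langle u,y\rangle).$$

A *frame network* has zero biases and weights $W_l=U_lSU_{l-1}^\top$, where the $U_l$ are frames with five columns and $U_0=U_L=I$. It computes $S\circ P_{U_{L-1}}\circ S\circ\cdots\circ P_{U_1}\circ S$, and its squared norm is $L\|S\|_F^2$ whatever the frames are.

**Lemma 7 (Eleven points).** *Let $\rho>0$, $\rho_j=\rho\epsilon^{5Lj}$, $x^\circ=e_5/2$ and $x_j^\pm=x^\circ\pm\rho_je_j$ for $j=1,\dots,5$. Suppose a network of depth $L$ and any width satisfies $\mathcal N_\theta(x)=S^Lx$ at these eleven points and $\|\theta\|^2\le L\|S\|_F^2$. Then it is a frame network, and every nonzero row of $U_1,\dots,U_{L-1}$ has a positive fifth entry.*

The decay of the $s_j$ is the key choice. A very deep network can usually save norm by routing finitely many points through one neuron per layer (Jacot, 2023a). Here the four extra channels are so cheap that no such detour pays.

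All frame networks have the same norm, so folding now comes at no cost. It remains to make the data select a network that folds. For a nonzero row $u$ of $U_l$, we call $S^lu$ a *neuron* of layer $l$.

**Definition 8.** A frame network is *exposed* if each hidden layer has one *spare* neuron, the others being called *ordinary*, and the following hold.

1. Every neuron has a positive fifth entry, and the first three entries of every ordinary neuron are nonzero.
2. For each ordinary neuron $a$ there is a point $x_a$ with $\langle a,x_a\rangle=0$ and $\langle a',x_a\rangle>0$ for every other neuron $a'$ of every layer.

**Lemma 9 (Five points per neuron).** *Let $F$ be computed by an exposed network with frames $U_l$ and $k$ ordinary neurons. There is a set $X_0\subset[-1,1]^5$ of at most $11+5k$ points with the following property. Every depth-$L$ network that agrees with $F$ on $X_0$ and has $\|\theta\|^2\le L\|S\|_F^2$ is a frame network whose frames $U'_l$ satisfy $P_{U_l'}=P_{U_l}$ for all $l$.*

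Being exposed costs only one dimension.

**Lemma 10 (Lifting).** *Let $B_1,\dots,B_{L-1}$ be frames with four columns, none of which has a zero row or two positively proportional rows. There are exposed networks whose frames are arbitrarily close to the block diagonal matrices $B_l\oplus1$, with the last row of each frame spare.*

Finally, four dimensions suffice for robust folding. Write $\bar D$ and $\bar S$ for the upper left $4\times4$ blocks of $D$ and $S$.

**Lemma 11 (Folding).** *Let $m_1,\dots,m_{L-1}$ be positive integers with product $M$, and put $m_L=1$. There are frames $B_l\in\mathbb R^{(m_l+5)\times4}$ as in Lemma 10, a linear functional $\ell$, and tolerances*

$$\eta_l\ge(\epsilon^4/10^5)^l\,(m_1\cdots m_{l+1})^{-2},\qquad\sum_l\eta_l\le1,$$

*with the following property. Fix $x_1\in[\frac12,1]$, $|x_3|\le m_1^{-2}$ and $|x_4|\le1$. For $t\in[0,1]$ let*

$$\xi^1(t)=\bar D\,(x_1,t,x_3,x_4),\qquad\xi^{l+1}(t)=\bar D\big(P_{B_l}(\xi^l(t))+\chi^l(t)\big),$$

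*where the $\chi^l$ are continuous and $|\chi^l|\le\eta_l$. Then there are $M+1$ increasing values of $t$ at which $\ell(\xi^L(t))$ alternates in sign and has absolute value at least $1$.*

We prove the four lemmas in Appendices A.3 to A.6.

## 6. Conclusions and Future Work

**Summary.** For bounded data densities, the norm bound on the local complexity can be improved by a square root and no further. Restricting to minimum-norm networks with nearly rank-one layers does not improve the exponent. Such networks can be forced to have exponentially many regions in the sample size. In multi-output regression, a proof that weight decay yields few regions must therefore use properties of the data or of the training dynamics.

**Limitations and future research.** Our statements about minimizers use five outputs and regression constraints. We do not settle the scalar maximum-margin problem considered by Patel and Montúfar. Our datasets are adversarial: they contain points that are very close together, and their labels can be of size $s^L$. The threshold for $\lambda$ in Corollary 6 is not quantitative, and we make no claim that gradient descent finds the minimizers. It would be interesting to know whether well-separated data admit a polynomial bound.

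## Appendix A. Main Theoretical Results

### A.1 Notation and Setup

We write $|v|$ for the Euclidean norm, $\hat v=v/|v|$, and $\Pi_V$ for the orthogonal projection onto $V$. The nonlinear locus is a finite union of polyhedra of dimension at most $d-1$. If $\mathbf n$ is its unit normal and $\Omega=[-1,1]^d$, projecting along $e_k$ gives

$$\int_{\mathcal B\cap\Omega}|\mathbf n_k|\,d\mathrm{vol}_{d-1}=\int_{[-1,1]^{d-1}}\#(\mathcal B\cap J_{k,y})\,dy, \tag{3}$$

where $J_{k,y}$ is the chord of $\Omega$ parallel to $e_k$ whose other coordinates are $y$.

### A.2 Proof of Theorem 2

For a continuous piecewise affine function $z$ on $[-1,1]$, let $V(z)$ be the total variation of its sequence of slopes, with a zero added at each end. This is a seminorm that vanishes on constants.

We claim that $V(\phi(z))\le V(z)$. Subdivide the pieces at the sign changes of $z$. Each maximal interval on which $z\le0$ gives a block of the sequence, preceded by a nonpositive entry and followed by a nonnegative one. Applying $\phi$ replaces the block by zeros, which cannot increase the variation.

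Now restrict the network to a chord $J_{k,y}$, and let $z_{l,i}$ be the pre-activation of neuron $i$ in layer $l$ before its bias is subtracted. Then $V(z_{1,i})=2|(W_1)_{ik}|$ and $V(z_{l,i})\le\sum_j|(W_l)_{ij}|V(z_{l-1,j})$. Hence, for all values of the biases,

$$\Big(\sum_iV(z_{l,i})^2\Big)^{1/2}\le2\prod_{j\le l}\|W_j\|_F. \tag{4}$$

Fix a neuron and condition on the biases of the earlier layers. Its function $z$ is now fixed, and its bias $b$ has density at most $1/(2\sigma)$. Split $[-1,1]$ into intervals on which $z$ is monotone, in alternating directions. Let their lengths be $\ell_j$, and let $z$ change by $H_j\ge0$ in absolute value on the $j$th. That interval contains a slope of size at least $H_j/\ell_j$, so $V(z)\ge2\sum_jH_j/\ell_j$. Almost surely, each interval contains at most one solution of $z=b$. By Cauchy–Schwarz and $\sum_j\ell_j=2$,

$$\mathbb E\,\#\{z=b\}\le\sum_j\min\Big\{1,\frac{H_j}{2\sigma}\Big\}\le\sum_j\sqrt{\frac{H_j}{2\sigma}}\le\sqrt{\frac{V(z)}{2\sigma}}.$$

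Every point of $\mathcal B_{\tilde\theta}$ solves $z=b$ for some hidden neuron. Hölder's inequality and (4) give

$$\mathbb E\,\#(\mathcal B_{\tilde\theta}\cap J_{k,y})\le\frac{n^{3/4}}{\sqrt\sigma}\sum_{l=1}^{L-1}\prod_{j\le l}\|W_j\|_F^{1/2}.$$

Sum (3) over $k$, and use $\sum_k|\mathbf n_k|\ge1$ and $p\le\kappa2^{-d}$. This proves the first inequality. The second is the AM–GM inequality. ∎

### A.3 Proof of Lemma 7

We use an induction with five stages. All constants in $O(\cdot)$ are absolute, and $c_0$ is chosen small relative to them.

**Difference vectors.** Let $v^l(x)$ be the pre-activation vector of layer $l$, so that $v^L=\mathcal N_\theta$. A *$j$-segment* is one of the three pairs $(x,x')$ among $x_j^-,x^\circ,x_j^+$ for which $x'-x$ is a positive multiple of $e_j$. The pair $(x_j^-,x_j^+)$ is the *full* segment. For a $j$-segment put $h^0=e_j$ and

$$z^l=\frac{v^l(x')-v^l(x)}{|x'-x|\,s_j^l}\quad(1\le l\le L),\qquad h^l=\frac{\phi(v^l(x'))-\phi(v^l(x))}{|x'-x|\,s_j^l}\quad(1\le l<L).$$

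Then $W_lh^{l-1}=s_jz^l$ and $z^L=e_j$. Each entry of $h^l$ lies between $0$ and the corresponding entry of $z^l$. Hence none of these vectors vanishes, and

$$|z^l-h^l|^2\le|z^l|^2-|h^l|^2. \tag{5}$$

Let $z_i^l,h_i^l$ belong to the full $i$-segment. For the given $j$, put

$$V_l=\mathrm{span}\{z_i^l:i<j\},\qquad V'_l=\mathrm{span}\{h_i^l:i<j\},$$

so that $W_lV'_{l-1}=V_l$. Let $u^l$ be the normalized component of $h^l$ orthogonal to $V'_l$, or zero if that component vanishes. Define

$$\alpha_l=|\Pi_{V_l}\hat z^l|,\qquad\alpha'_l=|\Pi_{V'_l}\hat h^l|,\qquad r_l=\frac{|h^l|}{|z^l|}\le1,\qquad g_l=\frac{|z^l|}{|h^{l-1}|},$$

$$q_l=|\Pi_{V_l^\perp}W_lu^{l-1}|/s_j,\qquad o_l=|\Pi_{V_l}W_lu^{l-1}|/s_j.$$

The *excess* and the *defect* of the segment are

$$E_j=s_j^2\sum_{l=1}^L(q_l^2+o_l^2-1),\qquad\Delta_j=\sum_{l=1}^L\big((q_l-1)^2+o_l^2\big)+\sum_{l=1}^{L-1}(1-r_l^2).$$

For $i<j$, the symbols $E_i$ and $\Delta_i$ always refer to the full segments. The nonzero vectors $u^{l-1}$ of these segments and of the given $j$-segment are orthonormal. The norm hypothesis therefore gives

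$$\sum_{i\le j}E_i\le L\sum_{i>j}s_i^2\le2L\epsilon^2s_j^2. \tag{6}$$

We prove the following for every $j$-segment, by induction on $j$.

- **(I)** $E_j\ge s_j^2\big(\frac34\Delta_j-32\sum_{i<j}\Delta_i\big)$ and $\Delta_j\le4L\epsilon^2$.
- **(II)** For every $l$, the numbers $\alpha_l$, $\alpha'_l$, $\sqrt{1-r_l^2}$, $g_l-1$ and $|z^l|-1$ are $O(c_0)$.

Since $s_{i+1}=\epsilon s_i$, the first inequality of (I) for all indices up to $k$ implies

$$\sum_{i\le k}E_i\ge\tfrac12\sum_{i\le k}s_i^2\Delta_i\ge0. \tag{7}$$

Fix a $j$-segment and assume (I) and (II) for all smaller indices. For $j=1$, Steps 1 and 2 are vacuous.

**Step 1: the earlier channels are nearly orthonormal.** By (II), the unit vectors $\hat z_i^l$, $i<j$, have pairwise inner products $O(c_0)$, and so do the $\hat h_i^l$. Also $W_l\hat h_i^{l-1}=s_i(1+O(c_0))\hat z_i^l$. Thus

$$|W_lv|\ge\frac{s_j}{2\epsilon}|v|\qquad\text{for }v\in V'_{l-1}. \tag{8}$$

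Let $T_l:V_l\to V_l'$ be the linear map with $T_lz_i^l=h_i^l$. By (5) and Cauchy–Schwarz, $|T_lv-v|\le\zeta_l|v|$, where $\zeta_l^2=2\sum_{i<j}(1-|h_i^l|^2/|z_i^l|^2)$. We have $\zeta_l=O(c_0)$ and $\sum_l\zeta_l^2\le2\sum_{i<j}\Delta_i$.

**Step 2: clipped neurons carry little of the earlier channels.** Let $I_l$ be the set of coordinates where $h^l$ and $z^l$ differ. We claim that every unit vector of $V_l$ has norm at most $1/10$ on $I_l$.

Fix $i<j$, and let $z_+$ and $z_-$ be the vectors $z^l$ of the two halves of the full $i$-segment. Their average is $z_i^l$, and all three have norm $1+O(c_0)$. The parallelogram law gives $|z_+-z_-|=O(\sqrt{c_0})$. The midpoint $\bar v=\frac12(v^l(x_i^+)+v^l(x_i^-))$ therefore satisfies

$$|\bar v-v^l(x^\circ)|=\tfrac12\rho_is_i^l|z_+-z_-|=O(\sqrt{c_0})\,\rho_is_i^l.$$

Every weight matrix has operator norm at most $\sqrt{2L}\,s\le s/\epsilon$. Since $i\le4$ and $\rho_j\le\epsilon^{5L}\rho_i$,

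$$|v^l(x_j^\pm)-v^l(x^\circ)|\le\rho_j(s/\epsilon)^l\le\epsilon\rho_is_i^l.$$

For a coordinate $\nu$, let $b_\nu$ be the maximum of $|\bar v_\nu-v^l_\nu(x)|/(2\rho_is_i^l)$ over $x\in\{x^\circ,x_j^\pm\}$. The last two displays give $|b|=O(\sqrt{c_0})$.

If $\nu\in I_l$, then $v^l_\nu$ is negative at one of these three points. So, in units of $2\rho_is_i^l$, the values $v^l_\nu(x_i^\pm)$ bound an interval of length $|z^l_{i,\nu}|$ whose midpoint is at most $b_\nu$. The negative part of this interval has length $|z^l_{i,\nu}-h^l_{i,\nu}|$. Consequently

$$|z^l_{i,\nu}|\le2|z^l_{i,\nu}-h^l_{i,\nu}|+2b_\nu\qquad(\nu\in I_l).$$

By (5) and (II), $z_i^l$ has norm $O(\sqrt{c_0})$ on $I_l$. The claim follows from Step 1.

**Step 3: the new channel stays transverse.** For a unit vector $v\in V_l$, write

$$\langle v,z^l\rangle=\langle T_lv,h^l\rangle+\langle v-T_lv,h^l\rangle+\langle v,z^l-h^l\rangle.$$

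The vector $z^l-h^l$ is supported on $I_l$. Steps 1 and 2 and (5) give

$$\alpha_l\le2\alpha'_l+\zeta_l+\tfrac1{10}\sqrt{1-r_l^2}\qquad(1\le l<L). \tag{9}$$

Next, project the identity $W_l\hat h^{l-1}=s_jg_l\hat z^l$ onto $V_l^\perp$ and onto $V_l$. Using (8) for the second projection, we obtain

$$g_l\sqrt{1-\alpha_l^2}=q_l\sqrt{1-(\alpha'_{l-1})^2},\qquad\alpha'_{l-1}\le2\epsilon(g_l\alpha_l+o_l). \tag{10}$$

By (6), and by (7) with $k=j-1$, we have $\sum_l(q_l^2+o_l^2)\le2L$.

Now $\alpha_L=0$, because $z_i^L=e_i$. If $\alpha_l\le\frac12$, then (10) gives $g_l\le2\sqrt L$ and $\alpha'_{l-1}=O(\epsilon\sqrt L)=O(c_0)$. For $l\ge2$, (9) then gives $\alpha_{l-1}\le\frac12$. By downward induction, $\alpha_l\le\frac12$ and $g_l\le2\sqrt L$ for all $l$.

Take Euclidean norms over $l$ in (9) and (10):

$$|\alpha|\le2|\alpha'|+|\zeta|+\tfrac1{10}\sqrt{\Delta_j},\qquad|\alpha'|\le4c_0|\alpha|+2c_0\sqrt{\Delta_j}. \tag{11}$$

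Hence $|\alpha|\le\frac14\sqrt{\Delta_j}+2|\zeta|$, and so

$$|\alpha|^2\le\tfrac18\Delta_j+16\sum_{i<j}\Delta_i. \tag{12}$$

**Step 4: the defect costs norm.** We have $\prod_lg_l\prod_lr_l=|z^L|/|h^0|=1$. By (10), $q_l^2\ge g_l^2(1-\alpha_l^2)>0$. Therefore

$$\sum_l\log q_l^2\ge-\sum_l\log r_l^2+\sum_l\log(1-\alpha_l^2)\ge\sum_l(1-r_l^2)-2|\alpha|^2.$$

Since $q^2-1\ge(q-1)^2+\log q^2$ for $q>0$, it follows that $E_j\ge s_j^2(\Delta_j-2|\alpha|^2)$. With (12), this is the first inequality of (I). The second follows from (6) and (7) with $k=j$.

Thus $\Delta_i\le4c_0^2/L$ for all $i\le j$. By (11) and (12), $|\alpha|$ and $|\alpha'|$ are $O(c_0)$. Moreover, $\sum_l|q_l-1|\le\sqrt{L\Delta_j}\le2c_0$ and $\sum_l(1-r_l^2)\le4c_0^2$. The identity in (10) now shows that $\sum_l|\log g_l|+\sum_l|\log r_l|=O(c_0)$. As $|z^l|=g_1r_1\cdots g_{l-1}r_{l-1}g_l$, this proves (II) and completes the induction.

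**Step 5: equality.** For $j=5$, the middle term of (6) is zero. By (7), the five full segments have zero defect. By (10)–(12), they all have $\alpha_l=\alpha_l'=0$ and $r_l=g_l=1$. So $U_l=[z_1^l,\dots,z_5^l]$ is a frame, $h_j^l=z_j^l$, and $W_lU_{l-1}=U_lS$ with $U_0=U_L=I$. These relations use the whole budget $L\|S\|_F^2$. Hence $W_l=U_lSU_{l-1}^\top$, and the biases vanish.

Finally, suppose that $v^l(x)=U_lS^lx$ at the eleven points, as is true for $l=1$. Let $u$ be a row of $U_l$, $l<L$, with $u_j\ne0$. Since $h_j^l=z_j^l$, its pre-activations at $x_j^\pm$ are nonnegative. They are also distinct, so their average, the value at $x^\circ$, is positive. This says that $u_5>0$. If instead $u_j=0$, the values at $x_j^\pm$ equal the value at $x^\circ$. Thus $v^l\ge0$ at all eleven points, so $v^{l+1}(x)=U_{l+1}S^{l+1}x$ there. Induction on $l$ finishes the proof. ∎

### A.4 Proof of Lemma 9

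We call the exposed network the teacher and the other network the student. Put $G_l=S^{-2l}$. Any frame network has output $S^Lx^{L-1}$, where $x^0=x$ and

$$x^l=S^{-l}P_{U_l}(S^lx^{l-1})=x^{l-1}+\sum_{w\text{ in layer }l}G_lw\;\phi(-\langle w,x^{l-1}\rangle). \tag{13}$$

Its neurons satisfy

$$\sum_{w\text{ in layer }l}ww^\top=S^{2l}. \tag{14}$$

Let $K$ be the cone on which $\langle a,\cdot\rangle\ge0$ for all teacher neurons $a$. By (13), $F(x)=S^Lx$ on $K$.

**The eleven points.** For small $\rho$, the points of Lemma 7 lie in $K\cap[-1,1]^5$. Put them in $X_0$. The student is then a frame network, and each of its neurons has $w_5>0$. Every nonzero summand in (13) strictly increases the fifth coordinate. If $x\in X_0\cap K$, the student has $x^{L-1}=x$, so all summands vanish. Therefore

$$\langle w,x\rangle\ge0\qquad\text{for every student neuron }w\text{ and every }x\in X_0\cap K. \tag{15}$$

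**Four points on each facet.** Let $a$ be an ordinary teacher neuron, of layer $l$. Scale $x_a$ into $(-1,1)^5$. A neighborhood of $x_a$ in $a^\perp$ lies in $K$. Add to $X_0$ four linearly independent points of this neighborhood whose average is $x_a$.

By (15), $\langle\hat w,x_a\rangle$ is the average of the absolute values of $\langle\hat w,\cdot\rangle$ at these four points. It is therefore at least a constant times $|\Pi_{a^\perp}\hat w|$. On the hemisphere $\hat w_5\ge0$, which does not contain $-\hat a$, the latter is at least a constant times $|\hat w-\hat a|$. So there is $c>0$, depending only on the teacher and the chosen points, such that every student neuron satisfies

$$\langle\hat w,x_a\rangle\ge c\,|\hat w-\hat a|. \tag{16}$$

**One point beyond each facet.** Add $y_a=x_a-t\hat a$ to $X_0$, with $t>0$ small. None of the conditions on $t$ below depends on the student.

In both networks, each map (13) fixes $x_a$ and is $\epsilon^{-4L}$-Lipschitz. Both trajectories of $y_a$ therefore stay within $\Lambda t$ of $x_a$, where $\Lambda=\epsilon^{-4L^2}$. For small $t$, the only teacher neuron that contributes to (13) is $a$. The student has the same output, so its trajectory satisfies

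$$x^{L-1}-y_a=t|a|\,G_la. \tag{17}$$

By (16), every student neuron that contributes along this trajectory belongs to

$$\mathcal C_a=\{w:|\hat w-\hat a|\le\Lambda t/c\}.$$

The ordinary teacher neurons have distinct directions by Definition 8. So for small $t$ the classes $\mathcal C_a$ are disjoint. Also, for small $t$, we have $\langle w,G_{l'}w'\rangle>0$ for all $w,w'\in\mathcal C_a$ and all $l'$. For $w\in\mathcal C_a$, the value $\langle w,x^{l'}\rangle$ is then nondecreasing in $l'$, and (16) gives

$$\phi(-\langle w,x^{l'}\rangle)\le\phi(-\langle w,y_a\rangle)\le|w|\,\phi(t-c|\hat w-\hat a|). \tag{18}$$

**Isolating the layer.** Choose a quadratic $\pi(\tau)=\pi_1+\pi_2\tau+\pi_3\tau^2$ that is positive at $\epsilon^{-2l}$ and negative at $\epsilon^{-2l'}$ for all other layers $l'$. Put $\psi=(\pi_1/a_1,\pi_2/a_2,\pi_3/a_3,0,0)$. Then

$$\langle\psi,G_{l'}a\rangle=s^{-2l'}\pi(\epsilon^{-2l'}).$$

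So, for small $t$ and all $w\in\mathcal C_a$, the number $\langle\psi,G_{l'}w\rangle$ is positive if $l'=l$ and negative otherwise.

Let $Q_l(w)$ be the squared distance from $w$ to the line through the spare teacher neuron of layer $l$. By Definition 8, $Q_l(a)>0$. The function $\Psi(\hat w)=\langle\psi,G_l\hat w\rangle/Q_l(\hat w)$ is smooth and positive near $\hat a$, so $\Psi(\hat w)\le\Psi(\hat a)(1+\Lambda'|\hat w-\hat a|)$ there for some $\Lambda'$. If $\Lambda't<c$, then for $w\in\mathcal C_a$,

$$\Psi(\hat w)\,\phi(t-c|\hat w-\hat a|)\le t\Psi(\hat a),\qquad\text{with equality only if }\hat w=\hat a. \tag{19}$$

Take the inner product of (17) with $\psi$ and expand the left side by (13). The layers other than $l$ contribute nonpositive terms. By (18) and (19),

$$t\Psi(\hat a)Q_l(a)\le\sum_wQ_l(w)\Psi(\hat w)\,\phi(t-c|\hat w-\hat a|)\le t\Psi(\hat a)\sum_wQ_l(w), \tag{20}$$

where both sums run over the student neurons of layer $l$ in $\mathcal C_a$.

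**Counting mass.** By (14), the sum of the quadratic form $Q_l$ over layer $l$ is the same for both networks. For the teacher it equals $\sum_aQ_l(a)$, taken over the ordinary neurons of that layer. Since the classes are disjoint, equality holds throughout (20) for every $a$, and $Q_l$ vanishes on the remaining student neurons of the layer.

By (19), the student neurons in (20) are positive multiples of $a$. The squares of the multipliers sum to one, since $\sum_wQ_l(w)=Q_l(a)$. The remaining neurons are multiples of the spare neuron. Their multipliers are positive because $w_5>0$, and their squares sum to one by (14). By homogeneity of $\phi$, splitting rows in this way does not change $P_{U_l}$. ∎

### A.5 Proof of Lemma 10

Multiply each $B_l$ on the right by an independent random rotation, drawn from Haar measure restricted to a small neighborhood of the identity. Almost surely, all entries are then nonzero, and the unit vectors $\omega_b=\bar S^lb/|\bar S^lb|$ are pairwise distinct as $b$ runs over the rows of all the $B_l$. Within one layer, distinctness follows from the hypothesis on the rows. Fix such rotations.

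Let $\mathbf r$ be the vector indexed by the rows of $B_l\oplus1$ with entry $|\bar S^lb|/s_5^l$ at row $b$ and last entry zero. Let $\mathbf e$ be the last basis vector. For small $\tau>0$ put

$$U_l=\exp\big(\tau(\mathbf r\mathbf e^\top-\mathbf e\mathbf r^\top)\big)\,(B_l\oplus1).$$

This is a frame, and it tends to $B_l\oplus1$ as $\tau\to0$. Its last row gives the spare neuron $s_5^le_5+O(\tau)$. The other rows give the neurons

$$a_b=|\bar S^lb|\,(\omega_b,\tau)+O(\tau^2).$$

Here the implied constants depend on everything except $\tau$. Condition 1 of Definition 8 holds for small $\tau$.

For condition 2, take $x=(-\omega_b,1/\tau)$. Every spare neuron has inner product of order $1/\tau$ with $x$, and this product is positive. For a row $b'$ of layer $l'$,

$$\langle a_{b'},x\rangle=|\bar S^{l'}b'|\,(1-\langle\omega_{b'},\omega_b\rangle)+O(\tau).$$

This is bounded below by a positive constant unless $b'=b$, in which case it is $O(\tau)$. Moving $x$ by $O(\tau)$ along $(\omega_b,0)$ makes $\langle a_b,x\rangle$ zero and keeps the other products positive. ∎

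### A.6 Proof of Lemma 11

**The frames.** Coordinate 1 plays the role of a bias. In each layer, coordinates 2, 3 and 4 have the roles *read*, *write* and *idle*, denoted $(r,w,i)$. These are $(2,3,4)$ in layer 1, and $(r,w,i)$ becomes $(w,i,r)$ in the next layer. Let $\gamma_l\in[\epsilon^3,\epsilon]$ be the entry of $\bar D$ at the write coordinate of layer $l$. Put

$$\mu_1=\frac\epsilon2,\qquad\mu_{l+1}=\frac{\gamma_l\mu_l}{48m_l^2},\qquad\eta_l=\frac{4^{-l-1}\mu_{l+1}}{40m_{l+1}^2}.$$

Then $\mu_l\le1/20$, $\sum_l\eta_l\le1$, and $\eta_l\ge\frac\epsilon{320}\big(\frac{\epsilon^3}{192}\big)^l(m_1\cdots m_{l+1})^{-2}$, which implies the stated bound.

Fix $l$ and write $m=m_l$ and $\mu=\mu_l$. Put $u_j=1+j/m$, $\kappa_0=1$, and $\kappa_j=2$ for $j\ge1$. The first $m+1$ rows of $B_l$ are $e_1/\sqrt2$ and

$$b_j=\sqrt{\frac{\kappa_j}{24m}}\,\big(e_r+(-1)^je_w-u_j\mu e_1\big),\qquad j=0,\dots,m-1.$$

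Since $\sum_j|b_j|^2\le\frac14$, the matrix $H=I-\frac12e_1e_1^\top-\sum_jb_jb_j^\top$ satisfies $\frac14I\preceq H\preceq I$. Choose an orthonormal basis of $\mathbb R^4$ whose four vectors each have inner product $-\frac12|H^{1/2}e_1|$ with $H^{1/2}e_1$. The last four rows $f_1,\dots,f_4$ are the images of this basis under $H^{1/2}$.

Then $\sum_kf_kf_k^\top=H$, so $B_l$ is a frame. Each $f_k$ has norm at most $1$ and first entry at most $-\frac14$. The $f_k$ are linearly independent, and the $\hat b_j$ are distinct with first entries in $[-\frac1{10},0)$. So no two rows are positively proportional.

**One layer.** Call $\xi\in\mathbb R^4$ *clean for layer $l$* if

$$\xi_1\ge4^{-l},\qquad|\xi_w|\le\frac{\mu\xi_1}{40m^2},\qquad|\xi_i|\le\frac{\xi_1}{10}.$$

Its *phase* is $u=\xi_r/(\mu\xi_1)$. Both notions also make sense for $l=L$.

Let $l<L$, and let $\xi$ be clean with $u\in[1,2]$. Its last three coordinates are at most $\xi_1/10$ in size, so $\langle f_k,\xi\rangle<0$ for all $k$. With $\nu=\xi_w/(\mu\xi_1)$, the vector $y=P_{B_l}(\xi)$ is

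$$y=\frac{\xi_1}2e_1+\frac{\mu\xi_1}{24m}\sum_{j=0}^{m-1}\kappa_j\,\phi\big(u-u_j+(-1)^j\nu\big)\big(e_r+(-1)^je_w-u_j\mu e_1\big).$$

The coefficients $\kappa_j\phi(\cdot)$ sum to at most $2.4m$. Hence $y_1\in[0.49\xi_1,0.5\xi_1]$, $|y_r|\le\xi_1/200$ and $y_i=0$. Put

$$A=\frac{\mu\xi_1}{24m^2},\qquad Z(u)=m\sum_{j=0}^{m-1}(-1)^j\kappa_j\,\phi(u-u_j).$$

Then $|y_w-AZ(u)|\le2m^2|\nu|A\le A/20$. For $0\le j\le m$, the sawtooth $Z$ takes at $u_j$ the value $0$ if $j$ is even and $1$ if $j$ is odd.

Let $\xi'=\bar D(y+\chi)$ with $|\chi|\le\eta_l$. Note that $\eta_l\le\min\{A/20,\xi_1/100\}$. Therefore

$$\xi_1'\in[0.48\xi_1,0.51\xi_1],\qquad|\xi'_i|\le\eta_l,\qquad|\xi'_r|\le\xi_1'/10.$$

The next layer writes to $i$ and leaves $r$ idle, so $\xi'$ is clean for layer $l+1$. Its phase is

$$u'=\frac{\gamma_l(y_w+\chi_w)}{\mu_{l+1}\xi_1'}=\frac{2\xi_1}{\xi_1'}\,(Z(u)+\vartheta),\qquad|\vartheta|\le0.1.$$

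In particular, $u'<1$ when $u=u_j$ with $j$ even, and $u'>2$ when $u=u_j$ with $j$ odd.

**All layers.** An *$l$-crossing* is a closed interval of values of $t$ on which $\xi^l(t)$ is clean for layer $l$ with phase in $[1,2]$, and whose two endpoints have phases $1$ and $2$ in some order. The interval $[x_1/2,x_1]$ is a 1-crossing, because the phase is $2t/x_1$ and $\epsilon\le1/160$.

In an $l$-crossing, choose successive points with phases $u_0,\dots,u_m$, in this order or its reverse. Between two consecutive points, the phase of $\xi^{l+1}$ moves continuously between a value below $1$ and a value above $2$. So each of these $m_l$ intervals contains an $(l+1)$-crossing. By induction, there are $M$ many $L$-crossings with disjoint interiors.

Let $\ell(\xi)=2\cdot4^L(\xi_r/\mu_L-\frac32\xi_1)$, where $r$ is the read coordinate of layer $L$. At the two ends of an $L$-crossing, $\ell(\xi^L)$ has opposite signs and absolute value $4^L\xi^L_1\ge1$. The endpoints therefore include $M+1$ points with alternating signs. ∎

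### A.7 Proof of Theorem 3

For (a), take $m_1=\dots=m_{L-1}=m$. For (b), take $m_1=m_2=1$ and $m_3=\dots=m_{L-1}=m$. Let $B_l$ be the frames of Lemma 11. By Lemma 10, there is an exposed network with

$$\|U_l-B_l\oplus1\|_{\rm op}\le\eta_l/12.$$

Let $F$ be its function, and let $X_0$ be given by Lemma 9. Then $|X_0|\le11+5(L-1)(m+5)\le5L(m+5)$.

After padding with zero rows, this network is feasible for (2) whenever $n\ge m+6$. By Lemma 9, every feasible network of no greater norm is a frame network with $P_{U'_l}=P_{U_l}$. Such a network has the same norm and computes $F$. So solutions exist, and all have this form. The nonzero singular values of each $W_l$ are $s_1,\dots,s_5$, which gives the stated norm bounds.

Now take any solution, and give its hidden layers biases $\delta_l$ with

$$|\delta_l|\le s^l\eta_l/2. \tag{21}$$

The output bias does not affect the nonlinear locus, so we leave it at zero. For $x\in[-1,1]^5$ put

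$$y^1=Dx,\qquad y^{l+1}=D\,U_l'^\top\phi(U_l'y^l-s^{-l}\delta_l).$$

By induction, the pre-activation of layer $l$ is $s^lU_l'y^l-\delta_l$, the output is $s^Ly^L$, and $|y^l|\le\sqrt5+\frac12\sum_j\eta_j\le3$. Hence

$$\big|U_l'^\top\phi(U_l'y^l-s^{-l}\delta_l)-P_{B_l\oplus1}(y^l)\big|\le s^{-l}|\delta_l|+6\,\|U_l-B_l\oplus1\|_{\rm op}\le\eta_l.$$

So Lemma 11 applies to the first four coordinates of $y^l$. On every chord parallel to $e_2$ with $x_1\ge\frac12$ and $|x_3|\le m_1^{-2}$, a fixed linear functional of the output alternates in sign at $M+1$ points, with absolute value at least $s^L$ there. The network thus has at least $M$ affine pieces on the chord, which contains at least $M-1$ points of the nonlinear locus. Taking $\delta_l=0$ proves (a).

For (b), we have $M=m^{L-3}$ and $\eta_l\ge(\epsilon^4/10^5)^lm^{-2(l-1)}$. Put $C=4\cdot10^5c_0^{-4}$. The hypothesis on $s$ gives $s^l\eta_l\ge4L\sigma\sqrt n$ for all $l$. By Markov's inequality, the event

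$$\mathcal E=\Big\{\sum_{l<L}|\delta_l|^2\le2Ln\sigma^2\Big\}$$

has probability at least $\frac12$, and it implies (21). Since $m_1=1$, the chords above have a cross-section of volume $4$. By (3), with $|\mathbf n_2|\le1$ and $p=1/32$,

$$\mathbf{LC}(\theta,p)\ge\frac12\cdot\frac4{32}\,(M-1)\ge\frac M{32}.\qquad∎$$

### A.8 Proofs of the Corollaries

**Corollary 4.** Take $m$ so large that $\sigma\sqrt{m+6}\le m^2$. Apply Theorem 3(b) with $n=m+6$, $s=CL^5m^2$ and $X=[-1,1]^5$. The optimal norm is the same at all larger widths, so $\|\theta\|=R(\mathcal N_\theta)$. Also $n^2\le s\le\|\theta\|\le CL^6m^2$, which gives the bound.

For a single output, replace $\mathcal N_\theta$ by $\langle c,\mathcal N_\theta\rangle$ with $|c|=1$. The new norm lies between $s$ and $\|\theta\|$. For each value of the noise, the network has finitely many Jacobians, and almost every $c$ annihilates no nonzero difference of two of them. For such $c$ the nonlinear locus is unchanged. By Fubini's theorem, one $c$ works for almost every value of the noise. ∎

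**Corollary 5.** For (a), apply Theorem 3(a) with $m=\lfloor N/(5L)\rfloor-5$. For (b), apply Theorem 3(b) with $m=2$ and $s=CL^5N$. In both cases, add points labeled by $F$ until there are $N$.

It remains to construct the simple interpolant. Choose $v$ so that the inputs have distinct projections $t_1<\dots<t_N$. Linear interpolation along $v$ has the form $c+\sum_{i<N}c_i\,\phi(\langle v,x\rangle-t_i)$ with $c,c_i\in\mathbb R^5$. Compute these $N-1$ units in the first layer and pass them on with identity weights. For any biases, each resulting chain of neurons computes a function $\max\{\langle v,x\rangle+a,\,b\}$. The nonlinear locus therefore always lies in $N-1$ hyperplanes. By (3), each meets the cube in volume at most $16\sqrt5$. Hence $\mathbf{LC}\le16\sqrt5\,(N-1)/32\le2N$. ∎

**Corollary 6.** Let $\theta^*$ solve (2), and let $\theta_\lambda$ be a global minimizer. Comparing objectives shows that $\|\theta_\lambda\|\le\|\theta^*\|$ and that the squared error of $\theta_\lambda$ is at most $\lambda\|\theta^*\|^2$. By compactness, the distance from $\theta_\lambda$ to the solution set of (2) tends to zero as $\lambda\to0$, uniformly over the minimizers.

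The output is uniformly continuous in the parameters, the noise and the input on compact sets, and $\mathcal E$ is compact. The sign alternations in Appendix A.7 have margin $s^L$ for every solution, every chord considered there, and all noise in $\mathcal E$. They therefore persist for $\theta_\lambda$ when $\lambda$ is small, and the same estimate gives $\mathbf{LC}(\theta_\lambda,p)\ge m^{L-3}/32$. ∎
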